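# A short proof of convergence for a nonmonotone line search method

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shi and Shen proved that their nonmonotone line search drives the whole gradient sequence to zero. Their assumptions are that the objective is bounded below, the gradient is Lipschitz continuous around the initial level set, the directions satisfy an angle condition, and the curvature estimates along these directions lie between two positive constants. We give a short, self-contained proof under the same assumptions. We add to each function value a sum of squared gradient norms that runs ahead of the iteration by the length of the memory. One line of computation shows that this quantity never exceeds its initial value, so the squared gradient norms are summable. A similar induction gives R-linear convergence for twice continuously differentiable, uniformly convex objectives.

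*MSC:* 90C30; 65K05

*Keywords:* Unconstrained optimization; Nonmonotone line search; Global convergence; Potential function

## 1. Introduction

We are concerned with the problem

$$\min f(x),\quad x\in R^n, \tag{1}$$

for a continuously differentiable function $f$ with gradient $g$. A line search method starts from a point $x_0$ and computes

$$x_{k+1}=x_k+\alpha_kd_k,\quad k=0,1,2,\ldots, \tag{2}$$

from directions $d_k\neq0$ and step sizes $\alpha_k>0$. We write $f_k=f(x_k)$ and $g_k=g(x_k)$. The directions satisfy the *angle condition* if, for some fixed $\tau\in(0,1]$,

$$-g_k^{\mathrm T}d_k\geqslant\tau\|g_k\|\,\|d_k\|,\quad\forall k. \tag{3}$$

The rule of Armijo [1] compares each trial value with $f_k$. The resulting decreases telescope, which makes convergence easy to prove. Grippo, Lampariello and Lucidi [8] compare instead with the largest of at most $N+1$ recent values, and the telescoping is lost. Shi and Shen [12] added a quadratic term to this test, together with an adaptive first trial step. Their main result [12, Theorem 3.1] states that $\|g_k\|\to0$ under (3) and the assumptions (H1)–(H3) recalled below.

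Several techniques have been used to replace the telescoping sum. The argument of [8] is a backward induction from the indices at which the recent maximum is attained; a current version is [10, Lemma 3.7]. Dai [5] divides the iterations into blocks, shows that the block maxima decrease, and finds a small gradient in each block. He then reaches the other indices through an estimate $\|g_{k+1}\|\leqslant c\|g_k\|$. The proof in [12] takes this route, and Azmi and Bernreuther [2] take a similar one along a subsequence of maximizers. For proximal gradient methods, Jia and Wang [9, Proposition 5.1] bound late squared steps from a bounded set by the decrease of the running maximum over $N+1$ iterations.

Two further works are close to our approach. Cartis, Sampaio and Toint [3] bound the time needed to reach one small gradient by following the chain of reference iterates back to $x_0$. Ding, Tran and Vicente [6] construct a decreasing merit function for nonmonotone direct search. It involves the maximum of the stored values, each corrected by its own multiple of the squared step size.

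In this paper we prove the theorem of Shi and Shen by means of the sequence

$$u_k=f_k+\varepsilon\sum_{i=N}^{k+N-1}\|g_i\|^2, \tag{4}$$

where $\varepsilon>0$ is a suitable constant. By Dai's growth estimate, the decrease obtained at step $k$ pays for all of $\|g_k\|^2,\ldots,\|g_{k+N}\|^2$. Because the sum in (4) runs $N$ places ahead, these are the only terms that can separate $u_{k+1}$ from a reference value $u_j$. Hence each $u_{k+1}$ is at most an earlier $u_j$, and the theorem follows. The one-step estimates that we use are known, and we prove them in full. Our contribution is the sequence (4), which to our knowledge has not been used for this purpose.

Section 2 recalls the line search. Section 3 proves global convergence, Section 4 treats the linear rate, and Section 5 concludes.

## 2. The nonmonotone line search

Our assumptions on the objective are the following.

(H1): $f_{\inf}=\inf_{x\in R^n}f(x)$ is finite.

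(H2): There is $L>0$ such that $\|g(x)-g(y)\|\leqslant L\|x-y\|$ for all $x,y$ in the level set $L_0=\{x\mid f(x)\leqslant f_0\}$.

*Line search of Shi and Shen (NNLS):* Fix an integer $N\geqslant0$ and numbers $\beta,\sigma\in(0,1)$ and $\delta\in(0,2)$. At iteration $k$, take an integer $m(k)$ with $0\leqslant m(k)\leqslant\min\{k,N\}$ and a matrix $B_k$ with $d_k^{\mathrm T}B_kd_k>0$. The trial steps are $s_k,s_k\beta,s_k\beta^2,\ldots$, where

$$s_k=-\frac{\delta\,g_k^{\mathrm T}d_k}{d_k^{\mathrm T}B_kd_k}.$$

The step size $\alpha_k$ is the first trial step $\alpha$ for which

$$f(x_k+\alpha d_k)\leqslant\max_{k-m(k)\leqslant j\leqslant k}f_j+\sigma\alpha\left[g_k^{\mathrm T}d_k+\tfrac12\alpha\,d_k^{\mathrm T}B_kd_k\right]. \tag{5}$$

**Algorithm (A).** *Step* 0. Choose $x_0$ and the parameters of the NNLS, and put $k=0$.

*Step* 1. Stop if $g_k=0$.

*Step* 2. Choose a descent direction $d_k$ and a matrix $B_k$. Compute $\alpha_k$ by the NNLS and $x_{k+1}$ by (2).

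*Step* 3. Increase $k$ by one and return to Step 1.

**Remark 2.1.** This setting contains that of [12], where $N$ is called $M''$. That paper also requires $\sigma<\frac12$ and $\delta\geqslant\frac12$, restricts how $m(k)$ may vary, builds $B_k$ from quasi-Newton updates, and assumes (H2) on an open convex set containing $L_0$. We need none of these restrictions.

## 3. Global convergence

The remaining assumption concerns the matrices used in the search.

(H3): There are constants $0<\lambda\leqslant\Lambda$ such that $\lambda\|d_k\|^2\leqslant d_k^{\mathrm T}B_kd_k\leqslant\Lambda\|d_k\|^2$ for all $k$.

Put

$$\kappa=\min\left\{\frac{\delta}{\Lambda},\frac{\beta(1-\sigma)}{L}\right\},\qquad \eta=\sigma\left(1-\frac\delta2\right)\kappa\tau^2,\qquad c=1+\frac{\delta L}{\lambda}.$$

**Lemma 3.1.** *Let* (H1)–(H3) *and* (3) *hold. Then every line search in Algorithm* (A) *terminates, and for each step $k$ there is an index $j$ with $\max\{0,k-N\}\leqslant j\leqslant k$ such that*

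$$f_{k+1}\leqslant f_j-\eta\|g_k\|^2,\qquad\|g_{k+1}\|\leqslant c\|g_k\|. \tag{6}$$

**Proof.** Suppose inductively that $x_0,\ldots,x_k\in L_0$. Let $j$ attain the maximum in (5), so that $f_k\leqslant f_j\leqslant f_0$. Rescaling $d_k$ changes neither the trial points nor the test, so we may take $\|d_k\|=1$. Then $\gamma=-g_k^{\mathrm T}d_k$ satisfies $0<\tau\|g_k\|\leqslant\gamma\leqslant\|g_k\|$. For $0<\alpha\leqslant s_k$, the bracket in (5) lies between $-\gamma$ and $-(1-\delta/2)\gamma$.

The function $\varphi(\alpha)=f(x_k+\alpha d_k)$ is bounded below and has $\varphi'(0)=-\gamma<-\sigma\gamma$. So there is a first $t>0$ with $\varphi'(t)=-\sigma\gamma$, and

$$\varphi(\alpha)\leqslant f_k-\sigma\alpha\gamma,\quad 0\leqslant\alpha\leqslant t.$$

Thus every trial step $\alpha\leqslant t$ satisfies (5), and the search terminates with $\min\{s_k,\beta t\}\leqslant\alpha_k\leqslant s_k$. Also $x_k+td_k\in L_0$, so (H2) gives $(1-\sigma)\gamma=\varphi'(t)-\varphi'(0)\leqslant Lt$. Together with (H3), this yields

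$$\kappa\gamma\leqslant\alpha_k\leqslant\delta\gamma/\lambda.$$

By (5) and the lower bound,

$$f_{k+1}\leqslant f_j-\sigma(1-\delta/2)\kappa\gamma^2\leqslant f_j-\eta\|g_k\|^2.$$

In particular $x_{k+1}\in L_0$. By (H2) and the upper bound, $\|g_{k+1}\|\leqslant\|g_k\|+L\alpha_k\leqslant c\|g_k\|$. □

**Theorem 3.1.** *Let* (H1)–(H3) *and* (3) *hold, and let $\{x_k\}$ be an infinite sequence produced by Algorithm* (A). *Put $\varepsilon=\eta/(1+c^2+\cdots+c^{2N})$. Then*

$$\sum_{i=N}^{\infty}\|g_i\|^2\leqslant\frac{f_0-f_{\inf}}{\varepsilon}. \tag{7}$$

*In particular, $\lim_{k\to\infty}\|g_k\|=0$.*

**Proof.** Define $u_k$ by (4), so that $u_0=f_0$. Given $k$, take $j\leqslant k$ from Lemma 3.1. Since $j+N\geqslant k$, the two inequalities in (6) give

$$u_{k+1}-u_j=f_{k+1}-f_j+\varepsilon\sum_{i=j+N}^{k+N}\|g_i\|^2\leqslant-\eta\|g_k\|^2+\varepsilon\sum_{i=k}^{k+N}c^{2(i-k)}\|g_k\|^2=0.$$

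By induction, $u_k\leqslant f_0$ for all $k$. As $f_k\geqslant f_{\inf}$, this proves (7). □

**Remark 3.1.** The proofs in [2,5,12] also start from estimates of the form (6). They then show that a sequence of maxima decreases, extract a subsequence along which the stationarity measure vanishes, and extend the conclusion to the omitted indices. The single display above replaces these three steps. The arguments in [8–10] likewise rest on the monotonicity of the running maximum, which we never use. Compared with the merit function of [6], the sequence (4) contains no maximum and has only one coefficient. This is possible because we do not ask it to be monotone.

Unrolling our induction traces a chain of reference indices, as in [3]. The shift in (4) makes that chain account for every gradient from $g_N$ on. Summability can also be deduced from the block estimates of [12]; the gain here is in the proof.

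**Remark 3.2.** The number $t$ in Lemma 3.1 is the classical Curry–Altman step (see [11]). Using it avoids two difficulties in the proof of [12, Lemma 3.1]. That proof applies the Lipschitz condition on a rejected trial segment, which may leave the set where the condition is assumed. It also needs its inequality (17) in the reverse direction. The constant claimed there is nevertheless correct: our $\eta$ equals the $\eta$ of [12, Corollary 3.2].

**Remark 3.3.** The first inequality in (6) would not suffice by itself. Take $N=\eta=1$ and the numerical sequences

$$f_{2l}=1+2^{-l},\quad f_{2l+1}=0,\quad\|g_{2l}\|^2=1,\quad\|g_{2l+1}\|^2=2^{-l-1}.$$

They satisfy it with $j=2l$ for both $k=2l$ and $k=2l+1$, yet $\|g_k\|$ does not tend to zero.

## 4. Convergence rate

For the rate we assume uniform convexity.

(H4): $f$ is twice continuously differentiable, and there is $\mu>0$ such that $y^{\mathrm T}\nabla^2f(x)y\geqslant\mu\|y\|^2$ for all $x,y\in R^n$.

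Under (H4), Taylor's formula gives

$$f(y)\geqslant f(x)+g(x)^{\mathrm T}(y-x)+\frac\mu2\|y-x\|^2.$$

Hence $L_0$ is compact and convex, (H1) and (H2) hold, and $f$ has a unique minimizer $x^*$, with value $f^*$. Applying the inequality at the base point $x^*$, and then minimizing both of its sides over $y$ for a general $x$, we obtain

$$\frac\mu2\|x-x^*\|^2\leqslant f(x)-f^*\leqslant\frac{1}{2\mu}\|g(x)\|^2. \tag{8}$$

The R-linear convergence result of [12, Section 4.1] rests on a lemma for whose proof the reader is referred to other papers, among them [5]. It follows from (6) by an induction of the kind used for delayed inequalities in [7].

**Theorem 4.1.** *Let* (H3), (H4) *and* (3) *hold, and let $\{x_k\}$ be an infinite sequence produced by Algorithm* (A). *Put $\rho=(1+2\mu\eta/c^2)^{-1/(N+1)}<1$. Then*

$$\frac\mu2\|x_k-x^*\|^2\leqslant f_k-f^*\leqslant\rho^k(f_0-f^*),\quad\forall k. \tag{9}$$

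*In particular, $\{x_k\}$ converges R-linearly to $x^*$.*

**Proof.** Write $e_k=f_k-f^*$. With $j$ as in Lemma 3.1, (6) and (8) give

$$e_j\geqslant e_{k+1}+\frac{\eta}{c^2}\|g_{k+1}\|^2\geqslant\rho^{-(N+1)}e_{k+1}.$$

Since $j\geqslant k-N$, it follows that $\rho^{-(k+1)}e_{k+1}\leqslant\rho^{-j}e_j$. By induction, $\rho^{-k}e_k\leqslant e_0$ for all $k$. The left inequality in (9) is part of (8). □

## 5. Conclusions and future research

Under (H1)–(H3) and the angle condition, the global convergence theorem of Shi and Shen follows from two one-step estimates and the bound $u_k\leqslant u_0$. A similar induction gives the linear rate under (H4). We have not revisited the superlinear and quadratic rates of [12], which are local results that take global convergence as their starting point.

The proof of Theorem 3.1 uses only (6) and a lower bound on the function values. It therefore applies to any method in which a nonnegative stationarity measure satisfies (6) in place of $\|g_k\|$ and the values are bounded below. Since $u_k$ depends on future iterates, it is not clear whether the argument extends to stochastic methods such as those of [6].
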